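\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\C{\mathbb{C}}
\def\Z{\mathbb{Z}}
\def\F{\mathcal{F}}
\def\eps{\varepsilon}
\DeclareMathOperator{\cond}{cond}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf\Large Limit Laws of Scaled Eigenvalues for Products of $k$-wise Independent Matrices from the Spherical Ensemble}

\vspace{20pt}

{\small
\noindent{\bf Abstract.}
Let $z_1,\dots,z_n$ be the eigenvalues of a product of $m$ matrices from the $n\times n$ spherical ensemble. For independent factors, Chang and Qi (2017) showed that the empirical distribution of $(\arg z_j,|z_j|^{1/m})$ has the same limit for every sequence $m=m_n$. We ask how much independence this requires. The arguments require all of it: for every $m\ge2$ they can be prescribed at will while any $m-1$ factors stay independent. For the moduli there is a sharp threshold at $k=n\log m$, provided that $m$ grows faster than every power of $n$. In that regime we find all nonrandom limits that $k$-wise independent factors can produce when $k\to\infty$, $k<m$ and $k/(n\log m)\to\kappa$. If $\kappa\ge1$, the radial law of Chang and Qi is forced. If $\kappa<1$, it is forced only outside an explicit annulus of mass $\sqrt{1-\kappa}$, and inside the annulus exactly the mean-preserving contractions of the logarithmic modulus occur.
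}

\section{Introduction}

Products of random matrices appear in the study of disordered media, dynamical stability and communication channels. For a few ensembles the eigenvalues of the product can be described exactly; Akemann and Ipsen (2015) give a survey. One such ensemble is the spherical ensemble, the law of $G_1^{-1}G_2$, where $G_1$ and $G_2$ are independent $n\times n$ matrices with i.i.d.\ standard complex normal entries (Krishnapur, 2009). We call a matrix with this law \emph{spherical}.

Let $X_1,\dots,X_m$ be spherical, and let $z_1,\dots,z_n$ be the eigenvalues of
\[
X^{(m)}=X_m\cdots X_2X_1 .
\]
For a fixed number of independent factors, the limiting spectral distribution was found by G\"otze, K\"osters and Tikhomirov (2015) and Zeng (2016). Using a method of Jiang and Qi (2019), Chang and Qi (2017) treated an arbitrary sequence $m=m_n$. They proved that, for independent factors,
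\begin{equation}\label{mun}
\mu_n=\frac1n\sum_{j=1}^n\delta_{(\arg z_j,\ |z_j|^{1/m})}
\end{equation}
converges weakly with probability one to $\mathrm{Unif}[0,2\pi)\otimes\nu$, where $\nu((0,r])=r^2/(1+r^2)$. Later work on matrix products includes rates of convergence (Jalowy, 2019), local statistics when $m$ and $n$ both grow (Liu and Wang, 2019), and universality of the singular values of long products (Hanin and Jiang, 2025). The factors are independent in all of these papers.

The theorem of Chang and Qi places no condition on $m_n$. In this paper we examine how far its independence assumption can be weakened. The factors are called \emph{$k$-wise independent} if any $k$ of them are independent. We show that the angular part of the theorem fails already for $k=m-1$. When $\log m/\log n\to\infty$, we show that the radial part has the threshold $k=n\log m$, with constant exactly one, and for $k\to\infty$ we identify all nonrandom limits on both sides of the threshold.

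We know of no published result on this question, but there is related work in fixed dimension. Benjamini, Kozma and Romik (2006) constructed scalar random walks with $k$-wise independent steps that behave very differently from the simple random walk. Kifer and Sodin (2018) controlled certain dependent matrix products by combining large deviations on blocks of logarithmic length with the avalanche principle of Goldstein and Schlag (2001). Our positive result has the same outline, although to reach the exact constant we use independence on unions of intervals. Our examples rest on the idea of exchanging expanding directions where domination fails, which goes back to Ma\~n\'e and was developed by Bochi and Viana (2005). Bochi and Bonatti (2012) described the Lyapunov spectra obtainable by perturbing long periodic orbits in terms of convex graphs pinned at the dominated indices, and our classification has the same form. Here, however, the dimension grows, the law of every $k$ factors must be preserved exactly, and the pinned indices have to be found.

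\section{Main Results}

Let $Y_1,\dots,Y_n$ be independent positive random variables, where $Y_j^2$ is a product of $m$ independent variables with density proportional to $y^{j-1}(1+y)^{-n-1}$, $y>0$. For independent factors, the unordered moduli $|z_j|$ have the same law as the unordered $Y_j$ (Jiang and Qi, 2019; Zeng, 2016). Our first result keeps these moduli and prescribes the arguments.

\begin{theorem}\label{thm1}
Let $n\ge1$ and $m\ge2$, and let $\phi_1,\dots,\phi_n$ be real measurable functions of $(Y_1,\dots,Y_n)$. There are $(m-1)$-wise independent spherical matrices $X_1,\dots,X_m$ such that the eigenvalues of $X^{(m)}$ are distributed as $Y_1e^{i\phi_1},\dots,Y_ne^{i\phi_n}$. In particular, all eigenvalues can be real and positive with probability one.
\end{theorem}

For the moduli, we assume that
\begin{equation}\label{A1}
k_n\to\infty,\qquad k_n<m_n,\qquad \frac{k_n}{n\log m_n}\to\kappa\in[0,\infty],
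\end{equation}
and that
\begin{equation}\label{A2}
m_n\ge n^{30}\ \text{ if }\kappa=0,\qquad\quad \frac{\log m_n}{\log n}\to\infty\ \text{ if }0<\kappa<\infty .
\end{equation}
No growth condition is imposed when $\kappa=\infty$. An \emph{admissible array} is a choice, for each $n$, of $m_n$ spherical $n\times n$ matrices that are $k_n$-wise independent.

Let $\lambda$ be a probability measure on the pairs $(\theta,r)\in[0,2\pi)\times(0,\infty)$, and let $\xi_\lambda$ be the quantile function of $\log r^2$ under $\lambda$. If $\log r$ is integrable, define the concave function
\[
H_\lambda(x)=\int_{1-x}^1\xi_\lambda(u)\,du,\qquad 0\le x\le1 .
\]
It determines the radial marginal of $\lambda$. When that marginal is $\nu$, it equals
\[
H(x)=-x\log x-(1-x)\log(1-x).
\]

\begin{theorem}\label{thm2}
Assume \eqref{A1} and \eqref{A2}. For a nonrandom probability measure $\lambda$ on $[0,2\pi)\times(0,\infty)$, the following are equivalent.
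\begin{itemize}
\item[(a)] For some admissible array, $\mu_n$ converges weakly to $\lambda$ with probability one.
\item[(b)] For some admissible array, $\mu_n$ converges weakly to $\lambda$ in probability.
\item[(c)] The function $\log r$ is $\lambda$-integrable, $H_\lambda\le H$ on $[0,1]$, and
\[
H_\lambda(x)=H(x)\quad\text{whenever}\quad 4x(1-x)\le\kappa .
\]
\end{itemize}
Moreover, if $\kappa\ge1$, then for every admissible array the radial marginal of $\mu_n$ converges weakly to $\nu$ in probability.
\end{theorem}

\noindent{\bf Remark 1.} Let $\kappa<1$. Condition (c) says that the radial marginal of $\lambda$ agrees with $\nu$ outside the annulus
\[
\Big\{\frac{2r}{1+r^2}\ge\sqrt\kappa\Big\},
\]
and that on the annulus the law of $\log r$ is dominated in convex order by its law under $\nu$. Stereographic projection turns the limit of Chang and Qi into the uniform distribution on the unit sphere. The annulus becomes the part of the sphere outside the cylinder of radius $\sqrt\kappa$ about the polar axis. Thus the radial law is rigid on two polar caps, which meet at the equator when $\kappa=1$.

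\vspace{6pt}
\noindent{\bf Remark 2.} The annulus has mass $\sqrt{1-\kappa}$, and (c) allows all of this mass to sit at $(\theta,r)=(0,1)$. Hence the largest total variation distance between $\nu$ and a limiting radial law is exactly $\sqrt{1-\kappa}$. For example, if $m_n=2^n$, then $n^2$-wise independence forces the radial law $\nu$, whereas with $\lfloor n^2/2\rfloor$-wise independence more than half of the scaled eigenvalues can converge to a single point.

\vspace{6pt}
\noindent{\bf Remark 3.} For polynomial $m_n\ge n^{30}$, the cases $\kappa=0$ and $\kappa=\infty$ show that the threshold still has order $n\log m_n$. We do not determine the constant in that range. Nor do we determine the threshold for smaller $m_n$, or the possible limits for bounded $k_n$.

\section{Proofs}

We drop the subscript $n$ from $m_n$ and $k_n$. The letter $C$ denotes absolute constants, and $n$ is large except in the proof of Theorem~\ref{thm1}. The singular values of $M$ are $\sigma_1(M)\ge\dots\ge\sigma_n(M)$, and $\cond(M)=\sigma_1(M)/\sigma_n(M)$. For a unitary $Q$, let $\F_a(Q)$ be the span of its first $a$ columns, and let $\F(Q)$ be the flag formed by these subspaces. For subspaces $E,F$ of equal dimension, with orthogonal projections $\Pi_E,\Pi_F$, put
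\[
c(E,F)=\min_{v\in E,\ \|v\|=1}\|\Pi_Fv\|,\qquad d(E,F)=\|\Pi_E-\Pi_F\|=\sqrt{1-c(E,F)^2}.
\]
The function $c$ is symmetric and is $1$-Lipschitz in each argument for the metric $d$.

We use four standard facts.

\vspace{6pt}
\noindent{\bf Result 1.} Let $A$ and $B$ be upper triangular matrices with independent entries. Above the diagonal the entries are standard complex normal. On the diagonal they are positive, with $A_{aa}^2\sim\mathrm{Gamma}(a)$ and $B_{aa}^2\sim\mathrm{Gamma}(n+1-a)$. If $T=A^{-1}B$ and $Q$ is an independent Haar unitary matrix, then $QT$ is spherical. This follows from the QR decomposition of $G_2$ and the RQ decomposition of $G_1$. The spherical law is invariant under unitary multiplication on either side, under inversion and under taking adjoints.

\vspace{6pt}
Put $h_a=n\{H(a/n)-H((a-1)/n)\}$ and $g_j=1/j+1/(n-j)$, and let $\psi$ be the digamma function. Since $\E\log T_{aa}^2=\psi(n+1-a)-\psi(a)$, we have
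\begin{equation}\label{mean}
\sum_{a=1}^n|\E\log T_{aa}^2-h_a|\le C\log n,\qquad \mathrm{Var}(\log T_{aa}^2)\le C .
\end{equation}
Both directions of Theorem~\ref{thm2} are governed by the number
\begin{equation}\label{rho}
\rho_j=\E\frac{T_{j+1,j+1}}{T_{jj}}
=\frac{\Gamma(j+\frac12)^2}{\Gamma(j)\Gamma(j+1)}\cdot\frac{\Gamma(n-j+\frac12)^2}{\Gamma(n-j)\Gamma(n-j+1)}
=e^{-g_j/4+O(g_j^2)} .
\end{equation}

\noindent{\bf Result 2.} The least singular value of an $a\times a$ standard complex normal matrix is at most $t$ with probability $1-e^{-at^2}$ (Edelman, 1988). By H\"older's inequality, if $X$ is spherical, $F$ is a fixed subspace and $E$ is a uniformly distributed subspace of the same dimension, then
\begin{equation}\label{poly}
\E\|X\|+\E\cond(X)+\E\,c(E,F)^{-1}\le n^C .
\end{equation}
For the last term, represent $E$ as the span of independent normal vectors.

\vspace{6pt}
\noindent{\bf Result 3.} Let $v,w\in\mathbb R^p$ be nonincreasing vectors with the same sum, and suppose that each partial sum of $v$ is at most the corresponding partial sum of $w$. Then $v$ is a convex combination of at most $p$ permutations of $w$. This is the theorem of Rado (1952) combined with that of Carath\'eodory.

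\vspace{6pt}
\noindent{\bf Result 4.} Let $v_1,\dots,v_{L-1}$ be independent and uniform on a compact abelian group, and choose $v_L$ so that $v_1+\dots+v_L$ equals a given element. Then any $L-1$ of $v_1,\dots,v_L$ are independent and uniform.

\subsection{Proof of Theorem \ref{thm1}}

The following lemma is a form of the triangular reduction used by Newman (1986).

\begin{lemma}\label{chain}
Let $(\mathcal G_t)$ be a filtration and let $Q_0$ be a $\mathcal G_0$-measurable unitary matrix. For $t\ge1$, let $(Q_t,T_t)$ be a $\mathcal G_t$-measurable copy of the pair in Result 1, independent of $\mathcal G_{t-1}$, and let $\Omega_t,\Theta_t$ be $\mathcal G_{t-1}$-measurable unitary matrices. Then the matrices $Q_t\Omega_tT_t\Theta_tQ_{t-1}^*$ are independent and spherical.
\end{lemma}

\begin{proof}
By Result 1, the $t$-th matrix is spherical conditionally on $\mathcal G_{t-1}$.
\end{proof}

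Take independent pairs $(Q_t,T_t)$, $1\le t\le m$, and set $Q_0=Q_m$. The variables $Y_{n+1-a}=\prod_t(T_t)_{aa}$ have the required joint law. Let $\Omega_1,\dots,\Omega_{m-1}$ be independent uniform diagonal unitary matrices, and define $\Omega_m$ by $\Omega_1\cdots\Omega_m=\mathrm{diag}(e^{i\phi_n},\dots,e^{i\phi_1})$. Put
\[
X_t=Q_t\Omega_tT_tQ_{t-1}^* .
\]
Then $Q_0^*X^{(m)}Q_0$ is triangular, with diagonal entries $Y_je^{i\phi_j}$. Fix $u$. By Result 4, the family $(\Omega_t)_{t\ne u}$ is independent of all the pairs $(Q_t,T_t)$. Lemma~\ref{chain}, applied in the order $u+1,\dots,m,1,\dots,u-1$, shows that the $X_t$ with $t\ne u$ are independent and spherical. \hfill$\square$

\subsection{Construction of the limits in Theorem \ref{thm2}}

Let $Q,Q'$ be fixed unitary matrices. The \emph{bridge} of length $\ell$ from $Q$ to $Q'$ is the sequence $X_t=Q_tT_tQ_{t-1}^*$, $1\le t\le\ell$, where $Q_0=Q$, $Q_\ell=Q'$, and all the other matrices are independent and distributed as in Result 1. Its product maps $\F(Q)$ to $\F(Q')$. A \emph{$k$-bridge} is a random sequence in which every $k$ terms have the same joint law as in the bridge. We shall show that a long $k$-bridge can be made to send $\F(Q)$ to other flags. Put $L=k+1$.

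\begin{lemma}\label{move}
Let $1\le j<n$, and let $E$ be a $j$-dimensional subspace with $\F_{j-1}(Q')\subset E\subset\F_{j+1}(Q')$. There is a $k$-bridge of length $2L$ from $Q$ to $Q'$ whose product $M$ satisfies $M\F_a(Q)=\F_a(Q')$ for all $a\ne j$, and
\[
\P\big(M\F_j(Q)=E\big)\ge p_j:=\rho_j^L\,e^{-14\sqrt{Lg_j}}\,(nL)^{-10}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: two rotations.} Let $\Theta_0,\Theta_1$ be independent Haar elements of the group $U(2)$ acting on coordinates $j,j+1$. In the bridge, replace $T_1$ by $T_1\Theta_0$ and $T_{L+1}$ by $T_{L+1}\Theta_1$. Any set of $k$ indices misses some $u\in\{L+1,\dots,2L\}$. The terms after $u$ are unchanged. With or without the rotations, the terms before $u$ are independent of those after $u$, and they are independent and spherical by Lemma~\ref{chain}. We therefore have a $k$-bridge. Its product
\[
M=Q'\,T_{2L}\cdots T_{L+1}\,\Theta_1\,T_L\cdots T_1\,\Theta_0\,Q^*
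\]
maps $\F_a(Q)$ to $\F_a(Q')$ for $a\neq j$.

\emph{Step 2: a linear equation.} Write $T_t=A_t^{-1}B_t$, and denote the blocks of $A_t$ and $B_t$ in coordinates $j,j+1$ by
\[
\begin{pmatrix}a_t&y_t\\0&a_t'\end{pmatrix}
\quad\text{and}\quad
\begin{pmatrix}b_t&x_t\\0&b_t'\end{pmatrix}.
\]
In the quotient $\C^{j+1}/\C^{j-1}$, label the line through $(\zeta,1)$ by $\zeta$. Then $T_t$ acts by
\[
\zeta\mapsto\frac{a_t'}{a_tb_t'}(b_t\zeta+x_t)-\frac{y_t}{a_t}.
\]
Let $\zeta_0$ and $\zeta_1$ be the labels of $\Theta_0\C^j$ and $\Theta_1^{-1}(T_{2L}\cdots T_{L+1})^{-1}Q'^*E$. They are independent of each other and of all $A_t,B_t$, and each has density $\pi^{-1}(1+|\zeta|^2)^{-2}$. Set
\[
R_t=\prod_{u\le t}\frac{a_ub_u'}{a_u'b_u},\qquad w_t=\frac{R_{t-1}}{b_t},\qquad
\Xi=R_L\zeta_1+\sum_{t\le L}\frac{R_ty_t}{a_t}.
\]
We have $M\F_j(Q)=E$ exactly when $T_L\cdots T_1$ sends $\zeta_0$ to $\zeta_1$, that is, when
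\begin{equation}\label{linear}
\sum_{t\le L}w_tx_t=\Xi-\zeta_0 .
\end{equation}

\emph{Step 3: changing the joint law of the $x_t$.} Condition on all variables except $x_1,\dots,x_L$. Let $\eta=\min_{t\le L}w_t/(6L)$, and divide $\C$ into the squares of the lattice $\eta\Z[i]$. If we replace the density of $w_tx_t$ by its infimum on each square, the remaining mass is at least $1-3\eta/w_t$. Thus, with at least this probability, $w_tx_t$ can be generated by choosing a random square and then a uniform point in it. Let $\mathcal U$ be the event that all $L$ variables are generated in this way. Its conditional probability is at least $1/2$.

On $\mathcal U$, replace $w_Lx_L$ by the unique point of its square for which \eqref{linear} holds modulo $\eta\Z[i]$. By Result 4 on the torus $\C/\eta\Z[i]$, any $k$ of the $x_t$ keep their conditional joint law. Hence we still have a $k$-bridge, with a product of the same form. On $\mathcal U$, equation \eqref{linear} holds exactly whenever $\zeta_0$ lies in a certain square of side $\eta$. This square is independent of $\zeta_0$ and contains the point $\Xi'=\Xi-\sum_{t\le L}w_tx_t$, computed with the original $x_L$.

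\emph{Step 4: the probability of success.} Let $\tau=2\sqrt{Lg_j}$, and let $\mathcal E$ be the event that, for all $t\le L$,
\[
|\log R_t|\le\tau,\qquad a_t\ge(nL)^{-1},\qquad (nL)^{-1}\le b_t\le nL .
\]
Tilt the law by the density $R_L/\rho_j^L$. Then $a_t^2,a_t'^2\sim\mathrm{Gamma}(j+\frac12)$ and $b_t^2,b_t'^2\sim\mathrm{Gamma}(n-j+\frac12)$. Hence $\log R_t$ is a symmetric random walk, whose steps have variance at most $g_j/2$ because $\psi'(y+\frac12)\le1/y$. By Kolmogorov's inequality and a union bound, $\mathcal E$ has tilted probability at least $1-1/8-3/n$. Therefore $\P(\mathcal E)\ge\frac12\rho_j^Le^{-\tau}$.

Fix diagonal entries for which $\mathcal E$ holds. Then $e^{-\tau}/(6nL^2)\le\eta\le e^\tau n$, and $\Xi'$ is the sum of $R_L\zeta_1$ and a centered complex normal variable of variance at most $2e^{2\tau}n^2L^3$. So with probability at least $1/4$, both $\mathcal U$ and $|\Xi'|\le10e^\tau nL^{3/2}$ hold. In that case the density of $\zeta_0$ on the square is at least $C^{-1}(e^\tau nL^{3/2})^{-4}$. Altogether \eqref{linear} has probability at least $C^{-1}\rho_j^Le^{-7\tau}n^{-6}L^{-10}\ge p_j$.
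\end{proof}

\begin{lemma}\label{connect}
Let $0\le j_0<j_1-1<n$, and put $N=\lceil n^3/\min_{j_0<j<j_1}p_j\rceil$. Let $\F'$ be a complete flag with $\F_a'=\F_a(Q')$ for $a\le j_0$ and for $a\ge j_1$. There is a $k$-bridge of length $2LN$ from $Q$ to $Q'$ whose product maps $\F(Q)$ to $\F'$ with probability at least $1-e^{-n}$.
\end{lemma}

\begin{proof}
Let $O_0=Q$ and $O_N=Q'$, and let $O_1,\dots,O_{N-1}$ be independent Haar unitary matrices. We generate pieces of length $2L$ from $O_{i-1}$ to $O_i$ in the order $i=N,\dots,1$. Denote their products by $M_i$, and put $\F^N=\F'$ and $\F^{i-1}=M_i^{-1}\F^i$. The flags $\F^i$ and $\F(O_i)$ will always agree at indices outside $(j_0,j_1)$.

If $\F^i=\F(O_i)$, we use an ordinary bridge, and the equality passes to $i-1$. Otherwise, let $a$ be the least index with $\F_a^i\ne\F_a(O_i)$, and let $b$ be the least index with $\F_a^i\subset\F_b(O_i)$. Then $j_0<a<b\le j_1$. We use Lemma~\ref{move} with
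\[
j=b-1,\qquad E=\F_{j-1}(O_i)+\F_a^i .
\]
The dimension of $E$ is $j$, because $\F_{j-1}(O_i)$ contains $\F_{a-1}^i$ but not $\F_a^i$.

The product $M_i$ matches the subspaces of $\F(O_{i-1})$ and $\F(O_i)$ at every index other than $j$. Consequently $(a,-b)$ does not decrease in lexicographic order on passing to $i-1$. If also $M_i\F_j(O_{i-1})=E$, then $\F_a^{i-1}\subset\F_{b-1}(O_{i-1})$, so this pair increases or the flags become equal. Thus $n^2$ successes suffice for $\F^0=\F(Q)$, and the binomial tail bound gives the stated probability.

Conditionally on all the $O_i$ and on the pieces already generated, any $k$ terms of a new piece have their bridge law. Hence the concatenation is a $k$-bridge.
\end{proof}

\noindent{\it Proof of (c) $\Rightarrow$ (a).}
Fix $n$-point empirical measures $\lambda_n$ converging weakly to $\lambda$. We shall give the eigenvalue with the $a$-th largest modulus the angle of the point of $\lambda_n$ with the $a$-th largest radius. It then suffices to make the radial marginal of $\mu_n$ converge to that of $\lambda$, since $\xi_{\mu_n}$ and $\xi_{\lambda_n}$ will have the same limit almost everywhere.

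If $\kappa\ge1$, the radial marginal of $\lambda$ is $\nu$. Chang and Qi (2017, Section 3) proved that $n^{-1}\sum_j\delta_{Y_j^{1/m}}\to\nu$ with probability one, so Theorem~\ref{thm1} gives (a).

Now let $\kappa<1$, and put $x_0=(1-\sqrt{1-\kappa})/2$. For small $\delta>0$, set $j_0=\lceil n(x_0+\delta)\rceil$, $j_1=n-j_0$ and $\kappa_\delta=4(x_0+\delta)(1-x_0-\delta)>\kappa$. Take $N$ as in Lemma~\ref{connect}. By \eqref{rho} and $L\le n\log m$,
\[
L+2(n+1)LN\le n^{25}m^{\kappa/\kappa_\delta+o(1)} .
\]
By \eqref{A2}, this is at most $m/n^3$ for large $n$. We can therefore let $\delta=\delta_n\to0$ so slowly that
\begin{equation}\label{short}
L+2(n+1)LN\le m/n^3 .
\end{equation}

Let $e_n$ be the maximum of $H-H_\lambda$ outside $(j_0/n,j_1/n)$. By (c), $e_n\to0$. The concave function $\widetilde H_n=\min(H,H_\lambda+e_n)$ equals $H$ outside that interval and tends uniformly to $H_\lambda$. Put $\tilde h_a=n\{\widetilde H_n(a/n)-\widetilde H_n((a-1)/n)\}$. Derivatives of convergent concave functions converge almost everywhere, so the empirical law of the $\tilde h_a$ tends to the law of $\log r^2$ under $\lambda$. By Result 3,
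\[
\tilde h_a=\sum_{i=1}^n\alpha_ih_{\pi_i(a)},
\]
where $\alpha_i\ge0$, $\sum_i\alpha_i=1$, and the permutations $\pi_i$ fix all indices outside $(j_0,j_1]$. Put $\ell_0=L$. By \eqref{short} we can choose integers $\ell_1,\dots,\ell_n\ge1$ such that
\[
\sum_{i=0}^n(\ell_i+2LN)=m,\qquad \sum_{i=1}^n|\ell_i-\alpha_im|\le m/n^2 .
\]

The sequence $X_1,\dots,X_m$ consists of segments $0,\dots,n$, each followed by a connector. Take independent Haar unitary matrices $O_i,O_i'$, with indices modulo $n+1$, and proceed as follows.
\begin{enumerate}
\item Segment $i$ is an ordinary bridge of length $\ell_i$ from $O_i$ to $O_i'$. Its product is $O_i'S_iO_i^*$ with $S_i$ upper triangular. Put $W_0=I$. For $i\ge1$, Schur's theorem gives a unitary $W_i$, depending only on $S_i$ and acting on the coordinates in $(j_0,j_1]$, such that $W_i^*S_iW_i$ is upper triangular with $a$-th diagonal entry $(S_i)_{\pi_i(a)\pi_i(a)}$.
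\item Given all of this, the connectors are generated independently by Lemma~\ref{connect}. Connector $i$ is a $k$-bridge from $O_i'W_i$ to $O_{i+1}$ with target flag $\F(O_{i+1}W_{i+1})$.
\item In segment $0$, replace $T_t$ by $\Omega_tT_t$. The $\Omega_t$ are diagonal unitary matrices as in Result 4, whose product is a function of everything generated so far, specified below.
\end{enumerate}

We check that the factors are $k$-wise independent and spherical. Fix $k$ indices. The joint law of the corresponding factors does not change if we first make the $\Omega_t$ uniform and independent of everything, and then replace the connectors by ordinary bridges. Some index $u$ in the last connector is not among the chosen ones. Apply Lemma~\ref{chain} in cyclic order starting from $u+1$, with $\Theta_t=W_i^*$ at the first step of connector $i$. This is allowed because $W_i$ depends only on the preceding segment. The claim follows.

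With probability at least $1-(n+1)e^{-n}$ all connectors reach their targets. Then $X^{(m)}$ preserves $\F(O_0)$, and its eigenvalues are products of the diagonal entries of the triangular matrices that represent the segments and connectors. We choose the product of the $\Omega_t$ to give these eigenvalues the desired arguments. The diagonal entries of a triangular matrix lie in modulus between its extreme singular values. Hence, with a suitable numbering,
\[
\Big|\log|z_a|-\sum_{i=1}^n\log(S_i)_{\pi_i(a)\pi_i(a)}\Big|\le\sum_t{}'\log\max(\|X_t\|,\|X_t^{-1}\|),
\]
where $\sum'$ runs over segment $0$ and the connectors. By \eqref{poly} and \eqref{short}, the right side has mean at most $Cmn^{-3}\log n$. The sum on the left has variance at most $Cm$. Using \eqref{mean}, Markov's inequality and the Borel--Cantelli lemma, we obtain
\[
\frac1n\sum_{a=1}^n\Big|\frac2m\log|z_a|-\tilde h_a\Big|\to0\quad\text{with probability one.}
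\]
This proves (a). \hfill$\square$

\subsection{Necessity of the condition in Theorem \ref{thm2}}

Since (a) implies (b), it remains to prove that (b) implies (c), together with the last assertion. Fix an admissible array and order the eigenvalues so that $|z_1|\ge\dots\ge|z_n|$. Then
\[
H_{\mu_n}(j/n)=\frac2{nm}\sum_{a\le j}\log|z_a| .
\]
Write $\Delta_j(M)=2\sum_{a\le j}\log\sigma_a(M)$.

\begin{lemma}\label{growth}
Let $M$ be a product of $\ell\le k$ independent spherical matrices, and let $1\le j\le n$. Then
\[
\E|\Delta_j(M)-\ell nH(j/n)|\le C(n+\ell\log n),\qquad
\P\big(\Delta_j(M)<\ell nH(j/n)-k\sqrt n\big)\le e^{-k}.
\]
\end{lemma}

\begin{proof}
Write $MQ_0=Q_\ell T_\ell\cdots T_1$, where $Q_0$ is Haar and independent of $M$, and put $\Sigma=\sum_t\sum_{a\le j}\log(T_t)_{aa}^2$. Then $e^{\Sigma/2}$ is the factor by which $M$ expands volume on $\F_j(Q_0)$. It follows that $0\le\Delta_j(M)-\Sigma\le-\log|\det D|^2$, where $D$ is a $j\times j$ corner of a Haar unitary matrix. The last quantity has mean $\sum_{a\le j}\{\psi(n-j+a)-\psi(a)\}\le Cn$.

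For $G\sim\mathrm{Gamma}(a)$ we have $\E e^{\pm(\log G-\psi(a))/2}\le e^{C/a}$. With \eqref{mean}, this gives $\E\exp(\frac12|\Sigma-\ell nH(j/n)|)\le n^{C\ell}$. Now apply Jensen's and Markov's inequalities.
\end{proof}

Split the product into $\lceil m/k\rceil$ blocks of length at most $k$. Since $k\to\infty$, Weyl's inequality, the subadditivity of $\Delta_j$ and Lemma~\ref{growth} give
\begin{equation}\label{upper}
H_{\mu_n}(\lfloor nx\rfloor/n)\le H(x)+o_P(1)\quad(0<x<1),\qquad H_{\mu_n}(1)=o_P(1).
\end{equation}
The main task is to prove the reverse bound
\begin{equation}\label{lower}
H_{\mu_n}(\lfloor nx\rfloor/n)\ge H(x)-o_P(1)\qquad\text{if }0<4x(1-x)<\kappa .
\end{equation}

Fix such an $x$, and put $j=\lfloor nx\rfloor$, $\rho=\rho_j$ and $\beta=1/(4x(1-x))>1/\kappa$. If $\kappa=\infty$, replace $k$ by $\lfloor\sqrt{kn\log m}\rfloor$; this leaves $\kappa=\infty$, and \eqref{A1} forces $m\ge n$. With $K=k/n$, we now have in all cases
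\begin{equation}\label{scales}
k=o(m),\qquad \log(nk)=o(K),\qquad m\le e^{(1/\kappa+o(1))K},\qquad \rho^k=e^{-(\beta+o(1))K}.
\end{equation}
Let $\eps=\exp(-\sqrt{K\log(nk)})$. Then $\eps$ is eventually smaller than any fixed power of $1/(nk)$, while $1/\eps=e^{o(K)}$.

For invertible $M$, put $\gamma(M)=\sigma_{j+1}(M)/\sigma_j(M)$. Let $U(M)$ and $V(M)$ be the spans of the first $j$ left and right singular vectors. The next lemma collects known inequalities; see the appendix of Bochi, Potrie and Sambarino (2019).

\begin{lemma}\label{algebra}
Let $M,M'$ be invertible and let $\dim E=j$.
\begin{itemize}
\item[(i)] Suppose $c=c(E,V(M))>0$. On $E$, the map $M$ expands lengths by at least $c\sigma_j(M)$ and volume by at least $c^je^{\Delta_j(M)/2}$. Also $d(ME,U(M))\le\gamma(M)/c$.
\item[(ii)] Both $d(U(MM'),U(M))$ and $d(V(M'M),V(M))$ are at most $\cond(M')\gamma(M)$.
\item[(iii)] $\gamma(M'M)\le\gamma(M')\gamma(M)/c(U(M),V(M'))^2$.
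\end{itemize}
\end{lemma}

\begin{proof}
For (i), decompose along $V(M)\oplus V(M)^\perp$. For (ii), a unit vector of $U(MM')$ equals $MM'v$ with $\|v\|\le\|M'^{-1}\|/\sigma_j(M)$, and its component in $U(M)^\perp$ has norm at most $\sigma_{j+1}(M)\|M'v\|$. The second bound follows by taking adjoints. For (iii), part (i) gives $\sigma_j(M'M)\ge c(U(M),V(M'))\sigma_j(M')\sigma_j(M)$. Apply this also to the inverses, with index $n-j$, noting that $c$ is unchanged on passing to orthogonal complements.
\end{proof}

\begin{lemma}\label{decay}
Let $X_1,\dots,X_\ell$ be independent and spherical, with $\ell\le k$.
\begin{itemize}
\item[(i)] For every fixed invertible $M$, we have $\E\gamma(X_\ell\cdots X_1M)\le n^C\rho^\ell$.
\item[(ii)] Fix $j$-dimensional subspaces $E_0,F_\ell$, and put $E_t=X_tE_{t-1}$ and $F_{t-1}=X_t^*F_t$. Then
\[
\P\big(c(E_t,F_t)\le2\eps\text{ for all }0<t<\ell\big)\le n^C\rho^\ell .
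\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $R$ be the triangular factor in the QR decomposition of $MQ$, with $Q$ Haar. We use the Harish-Chandra spherical function $\varphi(M)=\E(R_{j+1,j+1}/R_{jj})$. Result 1 gives $\E\varphi(X_1M)=\rho\,\varphi(M)$, so it suffices to show that $n^{-C}\gamma\le\varphi\le1$.

Condition on $\F_{j-1}(Q)$ and $\F_{j+1}(Q)$, and let $s_1,s_2$ be the singular values of the map induced by $M$ on their quotient. The conditional mean of $R_{j+1,j+1}/R_{jj}$ is
\[
\int_0^1\frac{s_1s_2\,du}{us_1^2+(1-u)s_2^2}\le1 .
\]
For the lower bound, let $V_a$ be the span of the first $a$ right singular vectors of $M$, and put $c_a=c(\F_a(Q),V_a)$. Lemma~\ref{algebra}(i), at index $j+1$, gives $R_{j+1,j+1}\ge c_{j+1}\sigma_{j+1}(M)$. Modulo $\F_{j-1}(Q)$, the $j$-th column of $Q$ equals a vector of $V_{j-1}^\perp$ of norm at most $2/c_{j-1}$. Hence $R_{jj}\le2\sigma_j(M)/c_{j-1}$. Finally, $\E(c_{j-1}c_{j+1})\ge n^{-C}$ by \eqref{poly}.

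(ii) We may assume that $\ell\ge2$. By unitary invariance we may take $E_0,F_\ell$ uniform and independent. Choose each $Q_t$ independently and uniformly among the unitary matrices with $\F_j(Q_t)=F_t$. Then
\[
S_t=Q_t^*X_tQ_{t-1}=\begin{pmatrix}P_t&0\\N_t&D_t\end{pmatrix},
\]
where $P_t$ is $j\times j$. Reveal the variables in the order $t=\ell,\ell-1,\dots$. By Result 1, the $S_t$ are independent, and $S_t^*$ has the law of $OT$ with $O$ an independent Haar element of $U(j)\times U(n-j)$. By the choice of the $Q_t$, the law of $S_t$ is invariant under this group on both sides. In particular $(P_t,D_t)$ and $(P_t^*,D_t^*)$ have the same law. Therefore, for all unit vectors $v,w$,
\[
\E\big(\|D_tv\|\,\|w^*P_t^{-1}\|\big)=\E\big(\|D_t^*e_1\|\,\|P_t^{-1}e_j\|\big)=\E\frac{T_{j+1,j+1}}{T_{jj}}=\rho ,
\]
where $e_1,e_j$ are coordinate vectors. Let $\|\cdot\|_1$ be the trace norm. Summing over the singular value decomposition of a fixed matrix $Z$, we get $\E\|D_tZP_t^{-1}\|_1\le\rho\|Z\|_1$.

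Write $Q_t^*E_t=\{(v,Z_tv):v\in\C^j\}$. Then
\[
c(E_t,F_t)=(1+\|Z_t\|^2)^{-1/2},\qquad Z_t=(N_t+D_tZ_{t-1})P_t^{-1},
\]
and $Z_0$ is independent of the $S_t$. Since $\|N_tP_t^{-1}\|_1\le n\cond(X_t)$, \eqref{poly} gives $\E\|Z_1\|_1\le n^C$ and
\[
\E(\|Z_{t+1}\|_1\mid Z_0,\dots,Z_t)\le\rho\|Z_t\|_1+n^C .
\]
If $c(E_t,F_t)\le2\eps$, then $\|Z_t\|_1\ge1/(3\eps)\ge1$, and the right side is at most $\rho(1+n^C\eps)\|Z_t\|_1$. Iterating and applying Markov's inequality bounds the probability in (ii) by $n^C\rho^{\ell-2}(1+n^C\eps)^k$. This suffices, because $kn^C\eps\to0$.
\end{proof}

Extend $X_t$ periodically to $t\in\Z$. A single factor may be badly conditioned, so we subdivide it. Write its polar decomposition as $X_t=O_t|X_t|$, and assign the $k$ steps $|X_t|^{1/k},\dots,|X_t|^{1/k},O_t|X_t|^{1/k}$ to the $k$ equal parts of $(t-1,t]$. For $s\le t$ in $k^{-1}\Z$, let $M(s,t)$ be the product of the steps in $(s,t]$, with later steps on the left. All intervals below have endpoints in $k^{-1}\Z$, and an \emph{integer interval} has endpoints in $\Z$.

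Fix an integer $q\ge20$ with $\beta(1-16/q)>1/\kappa$. We make three definitions.
\begin{itemize}
\item An interval $(s,t]$ is \emph{flat} if $\gamma(M(s,t))>\eps^3$.
\item An integer $t\in(s,s')$ is a \emph{cut} of the integer interval $(s,s']$ if neither $(s,t]$ nor $(t,s']$ is flat, and $c\big(U(M(s,t)),V(M(t,s'))\big)\ge\eps$.
\item An integer interval $(s,s']$ whose length $\ell$ is divisible by $q$ is \emph{blocked} if it has no cut in $[s+\ell/q,\,s'-\ell/q]$.
\end{itemize}

\begin{lemma}\label{cost}
Suppose that $(X_t)_{t\in\Z}$ is instead an i.i.d.\ spherical sequence. Let $I=(s,s']$ have length $\ell\le k$, and let $u\in[s,s']$ be an integer. Conditionally on $(X_t)_{t\le u}$, and uniformly in all these data,
\[
\P(I\text{ is flat})\le e^{o(K)}\rho^{s'-u},\qquad
\P(I\text{ is blocked})\le e^{o(K)}\rho^{s'-u-2\ell/q}.
\]
\end{lemma}

\begin{proof}
The first bound follows from Lemma~\ref{decay}(i) and Markov's inequality. An incomplete last factor multiplies $\gamma$ by at most its condition number, which is independent of the other factors and has mean at most $n^C$.

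For the second bound, put $t_0=\max(u,s+\ell/q)$ and $t_1=s'-\ell/q$. Then $t_1-t_0\ge s'-u-2\ell/q$, and we may assume $t_0\le t_1$. Suppose that $I$ is blocked. Let $a$ be the last integer in $[t_0,t_1]$ for which $(s,a]$ is flat, or $a=t_0$ if there is none. Let $b$ be the first integer in $[a,t_1]$ for which $(b,s']$ is flat, or $b=t_1$ if there is none. Then the following hold:
\begin{itemize}
\item[(1)] $a=t_0$, or $(s,a]$ is flat;
\item[(2)] $b=t_1$, or $(b,s']$ is flat;
\item[(3)] for each integer $t\in(a,b)$, neither $(s,t]$ nor $(t,s']$ is flat, and $t$ is not a cut of $I$.
\end{itemize}
Fix $a$ and $b$. Events (1) and (2) depend on disjoint sets of factors outside $(a,b]$. By the first bound, their joint probability is at most $e^{o(K)}\rho^{a-t_0+t_1-b}$.

For (3), take independent uniform $j$-dimensional subspaces $E,F$, and put $E_t=M(s,t)E$ and $F_t=M(t,s')^*F$. Given all the factors, \eqref{poly} shows that with probability at least $1/2$ both $c(E,V(M(s,t)))$ and $c(F,U(M(t,s')))$ are at least $\eps$ for all integers $t\in(a,b)$. If (3) also holds, then Lemma~\ref{algebra}(i) gives $c(E_t,F_t)\le\eps+2\eps^2\le2\eps$ for all these $t$. The subspaces $E_a,F_b$ are independent of the factors in $(a,b]$. By Lemma~\ref{decay}(ii), the probability of (3) given the factors outside $(a,b]$ is therefore at most $2n^C\rho^{b-a}$. Multiply the bounds and sum over $a$ and $b$.
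\end{proof}

We return to the periodic $k$-wise independent sequence. Fix an integer $p$ with $(1-1/q)^p\le1/q$, and put
\[
l_0=\lfloor k/q^{p+2}\rfloor,\qquad l_1=q^pl_0\le k/q^2 .
\]
An interval is \emph{bad} if it is flat and has length at least $l_0$, or if it is blocked and has length $q^il_0$ for some $1\le i\le p$. A \emph{window} is an integer interval of length $10k$.

An integer $t$ is a \emph{strong cut} of an interval $I$ if it is a cut of some integer interval $(s,s']\subset I$ of length at most $l_1$, and none of the intervals $(u,t]\subset I$ with $u\le s$, or $(t,u']\subset I$ with $u'\ge s'$, is flat. We call $t$ a \emph{node} if it is a strong cut of $(t-4k,t+4k]$.

By \eqref{poly} and \eqref{scales}, the event $\max_t\cond(X_t)\le e^k$ has probability tending to one. We work on this event, so that every step has condition number at most $e$. Let $t$ be a strong cut of an interval $I$ of length at most $10k$. Applying Lemma~\ref{algebra}(ii) to at most $10k^2$ steps gives, for all $u,u'$ as in the definition,
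\begin{equation}\label{transverse}
c\big(U(M(u,t)),V(M(t,u'))\big)\ge\eps-30k^2\eps^3\ge\eps/2 .
\end{equation}
By Lemma~\ref{algebra}(iii), the product over $I$ then has $\gamma\le4\eps^4$. Thus a flat interval of length at most $10k$ has no strong cut.

\begin{lemma}\label{cover}
Let $J\subset I$ be an integer interval of length $l_1<|I|$ that contains no strong cut of $I$. Then bad proper subintervals of $I$ cover all but a fraction $1/q$ of $J$.
\end{lemma}

\begin{proof}
Divide an integer interval $J'\subset J$ of length $q^il_0$, $1\le i\le p$, into $q$ equal parts. If $J'$ is blocked, it is itself bad. Otherwise it has a cut $t$ at distance at least $|J'|/q$ from both ends. Since $t$ is not a strong cut of $I$, some flat subinterval of $I$ with endpoint $t$ contains the first or the last part of $J'$. That subinterval is bad and proper. In either case at least one part is covered. Start with $J$ and repeat on the remaining parts. After $p$ rounds, the uncovered fraction is at most $(1-1/q)^p$.
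\end{proof}

\begin{lemma}\label{nodes}
With probability tending to one, the union of the bad intervals contained in any one window has length less than $(1-12/q)k$, and every integer interval of length $2k$ contains a node.
\end{lemma}

\begin{proof}
We first exclude families of bad intervals, all contained in one window, whose union has length in
\begin{equation}\label{range}
\big[(1-12/q)k,\ (1-1/q)k\big].
\end{equation}
Pass to a minimal subfamily with the same union. It covers each point at most twice, so its total length is at most $2k$ and it has at most $2k/l_0=O(1)$ members. Up to periodicity, there are at most $mk^{O(1)}$ candidates for this subfamily. Each candidate involves at most $k$ factors, and these are distinct modulo $m$. Its probability is therefore the same as for an i.i.d.\ sequence.

Order the members $(s_i,s_i']$ from left to right. Apply Lemma~\ref{cost} successively, with $u=\lceil\max(s_i,s_{i-1}')\rceil$ and $s_0'=s_1$, using the trivial bound if $u>s_i'$. The probability that all members are bad is at most $e^{o(K)}\rho^{(1-12/q)k-4k/q}$. By \eqref{scales} and the choice of $q$, the sum over all candidates tends to zero.

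Suppose then that no such family exists. List the bad intervals in a window in order of increasing length, and add them to the union one at a time. An interval of length at most $k/q$ adds at most $k/q$. A longer one, say $I$, is flat and so has no strong cut. Tile it with integer intervals of length $l_1$ and apply Lemma~\ref{cover}. The intervals already added cover all of $I$ except a set of length at most $|I|/q+l_1+2\le11k/q$. Hence the length of the union cannot jump over the range \eqref{range}. This proves the first assertion.

If an integer interval of length $2k$ contains no node, extend it by $4k$ on each side to a window. It contains no strong cut of this window. By Lemma~\ref{cover}, the bad intervals in the window cover a set of length at least $(1-1/q)(2k-l_1)>k$, contrary to the first assertion.
\end{proof}

\noindent{\it Proof of \eqref{lower}.}
Work on the event of Lemma~\ref{nodes}. Choose a maximal $m$-periodic set of nodes $\dots<t_1<t_2<\cdots$ whose mutual distances are at least $l_1$. By maximality, $(t_i+l_1,t_{i+1}-l_1]$ contains no node, so $l_1\le t_{i+1}-t_i\le4k$. By \eqref{transverse}, the blocks $M_i=M(t_i,t_{i+1})$ satisfy
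\[
\gamma(M_i)\le\eps^3,\qquad c(U(M_{i-1}),V(M_i))\ge\eps/2 .
\]
If $d(E,U(M_{i-1}))\le\eps/4$, then Lemma~\ref{algebra}(i) shows that $d(M_iE,U(M_i))\le4\eps^2\le\eps/4$, and that $M_i$ expands volume on $E$ by at least $(\eps/4)^je^{\Delta_j(M_i)/2}$. Iterate over many periods. The spectral radius of the $j$-th exterior power of $X^{(m)}$ is $|z_1\cdots z_j|$, so Gelfand's formula gives
\begin{equation}\label{avalanche}
nmH_{\mu_n}(j/n)\ge\sum_i\{\Delta_j(M_i)-2j\log(4/\eps)\}=\sum_i\Delta_j(M_i)-o(m).
\end{equation}
The sums run over the $O(m/k)$ blocks of one period.

With probability tending to one, the lower bound in Lemma~\ref{growth} holds at the indices $j$ and $n$ for all integer intervals of length at most $k$. Then blocks of length at most $k$ satisfy
\[
\Delta_j(M_i)\ge(t_{i+1}-t_i)\,nH(j/n)-k\sqrt n,
\]
and longer blocks satisfy $\Delta_j(M_i)\ge(j/n)\Delta_n(M_i)\ge-4k\sqrt n$.

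It remains to show that the longer blocks have total length $o_P(m)$. Each contains an integer interval of length $l_1$ without nodes. By Lemma~\ref{cover}, a window around that interval contains a bad interval, whose length is at most $k-2$ by Lemma~\ref{nodes}. A given bad interval arises in this way from only $O(1)$ long blocks. By Lemma~\ref{cost}, the expected number of bad intervals of length at most $k-2$ in one period is at most $mk^3e^{o(K)}\rho^{l_0}=o(m/k)$. This proves the claim, and \eqref{lower} follows from \eqref{avalanche}. \hfill$\square$

\vspace{6pt}
We can now finish the proof. Every subsequence has a further subsequence along which, with probability one, the error terms in \eqref{upper} and \eqref{lower} tend to zero for all the rational $x$ to which they apply. Under (b) we may also assume that $\mu_n\to\lambda$ along it. Fix such an outcome.

The functions $H_{\mu_n}$ are concave, vanish at $0$ and tend to zero at $1$. By \eqref{upper} they are uniformly bounded, and so they are relatively compact for locally uniform convergence on $(0,1)$. Any limit $H^*$ satisfies $0\le H^*\le H$, and therefore extends continuously by zero to both endpoints. By \eqref{lower} and continuity, $H^*(x)=H(x)$ whenever $4x(1-x)\le\kappa$. Moreover, the derivatives $\xi_{\mu_n}(1-x)$ converge almost everywhere to the derivative of $H^*$.

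Under (b), this derivative is $\xi_\lambda(1-x)$. Hence $\xi_\lambda$ is integrable and $H^*=H_\lambda$, which gives (c). If $\kappa\ge1$, then $H^*=H$ whether or not (b) holds, so the radial marginals converge to $\nu$ in probability. Theorem~\ref{thm2} is proved. \hfill$\square$

\section*{References}
\begingroup\small
\def\bib{\par\noindent\hangindent 25pt}

\bib Akemann, G. and Ipsen, J. R. (2015). Recent exact and asymptotic results for products of independent random matrices. {\it Acta Phys. Polon. B} 46, 1747--1784.

\bib Benjamini, I., Kozma, G. and Romik, D. (2006). Random walks with $k$-wise independent increments. {\it Electron. Commun. Probab.} 11, 100--107.

\bib Bochi, J. and Bonatti, C. (2012). Perturbation of the Lyapunov spectra of periodic orbits. {\it Proc. London Math. Soc.} 105, 1--48.

\bib Bochi, J., Potrie, R. and Sambarino, A. (2019). Anosov representations and dominated splittings. {\it J. Eur. Math. Soc.} 21, 3343--3414.

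\bib Bochi, J. and Viana, M. (2005). The Lyapunov exponents of generic volume-preserving and symplectic maps. {\it Ann. of Math.} 161, 1423--1485.

\bib Chang, S. and Qi, Y. (2017). Empirical distribution of scaled eigenvalues for product of matrices from the spherical ensemble. arXiv:1701.06926.

\bib Edelman, A. (1988). Eigenvalues and condition numbers of random matrices. {\it SIAM J. Matrix Anal. Appl.} 9, 543--560.

\bib Goldstein, M. and Schlag, W. (2001). H\"older continuity of the integrated density of states for quasi-periodic Schr\"odinger equations and averages of shifts of subharmonic functions. {\it Ann. of Math.} 154, 155--203.

\bib G\"otze, F., K\"osters, H. and Tikhomirov, A. (2015). Asymptotic spectra of matrix-valued functions of independent random matrices and free probability. {\it Random Matrices Theory Appl.} 4, 1550005.

\bib Hanin, B. and Jiang, T. (2025). Global universality of singular values in products of many large random matrices. arXiv:2503.07872.

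\bib Jalowy, J. (2019). Rate of convergence for products of independent non-Hermitian random matrices. arXiv:1912.09300.

\bib Jiang, T. and Qi, Y. (2019). Empirical distributions of eigenvalues of product ensembles. {\it J. Theoret. Probab.} 32, 353--394.

\bib Kifer, Y. and Sodin, S. (2018). Nonconventional random matrix products. arXiv:1803.09221.

\bib Krishnapur, M. (2009). From random matrices to random analytic functions. {\it Ann. Probab.} 37, 314--346.

\bib Liu, D.-Z. and Wang, Y. (2019). Phase transitions for infinite products of large non-Hermitian random matrices. arXiv:1912.11910.

\bib Newman, C. M. (1986). The distribution of Lyapunov exponents: exact results for random matrices. {\it Comm. Math. Phys.} 103, 121--126.

\bib Rado, R. (1952). An inequality. {\it J. London Math. Soc.} 27, 1--6.

\bib Zeng, X. (2016). Eigenvalues distribution for products of independent spherical ensembles. {\it J. Phys. A} 49, 235201.

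\endgroup

\end{document}
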